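# Constructive Asymptotic Equivalence of Density Estimation and Gaussian White Noise at Vanishing Privacy Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

For densities on $[0,1]$ which are bounded away from zero and lie in a known Hölder ball of smoothness $s>1/2$, we construct an $\alpha$-differentially private Markov kernel from $n$ i.i.d. observations to Gaussian white noise. For $s\ne1$ its worst-case total variation error has the order

$$\min\Big\{1,\ k/\sqrt n+\sqrt k\,\big(k/(n\alpha^2)\big)^{\min(s,1)}\Big\},\qquad k=n^{1/(2s+1)},$$

and no $\alpha$-private kernel has an error of smaller order. Thus, for $s\neq 1$, asymptotically sufficient private kernels exist exactly when $n\alpha^2\gg n^{\max\{1/(2s),\,3/(4s+2)\}}$. If in addition $s\le2$, the same threshold holds for Gaussian regression with $N\gg n^{1/(2s)}$ design points. At $s=1$ our bounds differ by a factor of at most order $(\log n)^{5/2}$.

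*Mathematics Subject Classifications:* 62B15, 62G07, 62G20, 68P27

*Key Words:* Deficiency distance, Markov kernel, asymptotic sufficiency, differential privacy, quantile transform.

## 1 Introduction

In Le Cam's theory one passes from a complicated experiment to a simple one by means of a Markov kernel. If the kernel is explicit, every procedure for the simple experiment can be applied to the original data. Such a kernel usually distorts the data at random, and the distortion is kept small in order to preserve information. We ask how large it may be in the passage from density estimation to Gaussian white noise. We measure it by differential privacy (Dwork, McSherry, Nissim and Smith, 2006). Privacy at level $\alpha$ implies that any $o(1/\alpha)$ observations can be changed without a visible effect on the output.

Nussbaum (1996) proved that the two experiments are asymptotically equivalent for Hölder smoothness $s>1/2$, and Brown and Zhang (1998) showed that this fails for $s\le1/2$. Nussbaum and Klemelä (1998) gave an explicit asymptotically sufficient kernel for $3/2<s\le2$. It takes square roots of randomly distorted frequencies over $n^{(1+\epsilon_1)/(2s)}$ intervals, where $\epsilon_1>0$. Further constructions are due to Carter (2002) and to Brown, Carter, Low and Zhang (2004), who reached all $s>1/2$. Ray and Schmidt-Hieber (2018) found the order of the Le Cam distance for $1/2<s\le1$. Privacy is not considered in these articles.

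For density estimation under privacy see Wasserman and Zhou (2010), Barber and Duchi (2014), Lalanne, Garivier and Gribonval (2023), and Cai, Chakraborty and Vuursteen (2025). These results concern particular loss functions. In parametric models, Smith (2008) constructed efficient private estimators, and Awan and Cai (2020) used such estimators to generate synthetic samples. Here we require that no information be lost for any decision problem with bounded loss, and we find the privacy levels at which this is possible.

The recipe is as follows. A private pilot estimator makes the data nearly uniform. We apply the dyadic quantile transform of Brown et al. (2004), which goes back to Komlós, Major and Tusnády (1975), after a truncation which limits the influence of each observation. We expand the result in the piecewise linear wavelets of Alpert (1993) and add Laplace noise, as Xiao, Wang and Gehrke (2011) did with Haar coefficients of counts. Finally we restore normality by resampling each coefficient given its noisy version. Conditional resampling given a randomized statistic also appears in Awan and Cai (2020), and our sample splitting is that of Nussbaum (1996). The main point is that the error of the last two steps is proportional to the *variance* of the noise, and that no private kernel can avoid this error.

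We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The deficiency $\delta(E,E')$ of $E=(P_f)$ with respect to $E'=(P'_f)$ is $\inf_K\sup_f\|KP_f-P_f'\|$, where $K$ runs over Markov kernels, and $\Delta$ is the larger of the two deficiencies.

**Definition 1** (Nussbaum and Klemelä, 1998). Kernels $K_n$ from $E_n=(P_{f,n})$ to $E_n'=(P'_{f,n})$ are *asymptotically sufficient* if $\sup_f\|K_nP_{f,n}-P'_{f,n}\|\to0$ and $\Delta(E_n,E_n')\to0$.

**Definition 2.** Points $x,x'\in[0,1]^n$ are *neighbours* if they differ in one coordinate. A kernel $K$ on $[0,1]^n$ is

(i) *$\alpha$-private* if $K(x,A)\le e^\alpha K(x',A)$ for all neighbours and all events $A$;

(ii) *$\alpha$-stable* if $\|K(x,\cdot)-K(x',\cdot)\|\le\alpha$ for all neighbours.

Stability is the total variation privacy of Barber and Duchi (2014). An $\alpha$-private kernel is $\alpha$-stable, and both properties are preserved when another kernel is applied to the output.

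Fix $s>1/2$, $M>0$ and $0<\epsilon<1$, and let $d=\lceil s\rceil-1$. The parameter space $\Sigma$ consists of the densities $f\ge\epsilon$ on $[0,1]$ with

$$|f^{(d)}(t)-f^{(d)}(t')|\le M|t-t'|^{s-d}.$$

The experiment $E_{0,n}$ is generated by i.i.d. observations $X_1,\dots,X_n$ with density $f\in\Sigma$ and joint law $P_{f,n}$. The regression experiment $E_{1,n}$ is generated by

$$y_i=\sqrt{f(s_i)}+\tfrac12(N/n)^{1/2}\xi_i,\qquad s_i=(i-\tfrac12)/N,\quad i=1,\dots,N,\tag{1}$$

where $N=N_n$ and the $\xi_i$ are i.i.d. $N(0,1)$. The white noise experiment $E_{2,n}$, with laws $Q_{f,n}$, is generated by

$$dY(t)=\sqrt{f(t)}\,dt+\tfrac12n^{-1/2}dW(t),\qquad t\in[0,1].\tag{2}$$

**Theorem 1.** *Let $1/2<s\le2$, $s\ne1$, and $\alpha_n>0$. There is an asymptotically sufficient sequence of $\alpha_n$-private kernels from $E_{0,n}$ to $E_{1,n}$ if and only if*

$$\frac{N}{n^{1/(2s)}}\to\infty\qquad\text{and}\qquad\frac{n\alpha_n^2}{n^{\max\{1/(2s),\,3/(4s+2)\}}}\to\infty.\tag{3}$$

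*For kernels to $E_{2,n}$, the second condition is necessary and sufficient for every $s>1/2$, $s\ne1$. The same statements hold for $\alpha_n$-stable kernels. For $s=1$ the conditions remain necessary, and they become sufficient if the second ratio is divided by $(\log n)^{5/2}$.*

**Remark.** For $s=2$, the noise which Nussbaum and Klemelä add to each count has standard deviation $o(n^{1/4})$. By Theorem 1, $1/\alpha_n$ may be any sequence which is $o(n^{7/20})$, and no other. The minimax squared $L^2$ risk under privacy has the order $n^{-2s/(2s+1)}+(n\alpha)^{-2s/(s+1)}$ (see Cai et al., 2025), so its order is unaffected once $n\alpha^2\ge n^{1/(2s+1)}$. The threshold in (3) is larger by a power of $n$. □

Theorem 1 will follow from bounds for the error. Let

$$k=n^{1/(2s+1)},\qquad r_n=\frac{k}{\sqrt n},\qquad \pi_n(\alpha)=\sqrt k\Big(\frac{k}{n\alpha^2}\Big)^{s\wedge1}.\tag{4}$$

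The second condition in (3) says that $\pi_n(\alpha_n)\to0$. Put $\ell_n=1$ if $s\neq1$ and $\ell_n=(\log n)^{5/2}$ if $s=1$.

**Theorem 2.** *Let $s>1/2$. There are $c,C,n_0>0$, depending only on $s,M,\epsilon$, such that the following holds for all $n\ge n_0$ and $\alpha>0$.*

*(i) There is an explicit $\alpha$-private kernel $K$, depending on $s,M,\epsilon$, with*

$$\sup_{f\in\Sigma}\|KP_{f,n}-Q_{f,n}\|\le C\big(r_n+\ell_n\pi_n(\alpha)\big).\tag{5}$$

*(ii) Every $\alpha$-stable kernel $K$ satisfies*

$$\sup_{f\in\Sigma}\|KP_{f,n}-Q_{f,n}\|\ge c\min\{1,\ r_n+\pi_n(\alpha)\}.$$

We do not determine the power of the logarithm at $s=1$.

Below, $n$ is sufficiently large. Unless indicated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $s,M,\epsilon$.

### 1.1 Proof of Theorems 1 and 2

Since $\pi_n(\alpha)/r_n=(k/n)^{(s\wedge1)-1/2}\alpha^{-2(s\wedge1)}$, we can fix $\gamma>0$ such that

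$$\ell_n\pi_n(n^{-\gamma})=o(r_n).$$

In Section 2 we prove (5) for $\alpha\le n^{-\gamma}$ with $\pi_n(\alpha)\le1$. We also construct there a kernel $R_n$ with

$$\sup_{f\in\Sigma}\|R_nQ_{f,n}-P_{f,n}\|\lesssim r_n.\tag{6}$$

In Section 3 we prove that, for $\alpha\le n^{-\gamma}$, every $\alpha$-stable kernel $K$ from $[0,1]^n$ to itself satisfies

$$\sup_{f\in\Sigma}\|KP_{f,n}-P_{f,n}\|\gtrsim1\wedge\pi_n(\alpha).\tag{7}$$

In Section 4 we prove, by explicit kernels, that for $s\le2$

$$\Delta(E_{1,n},E_{2,n})\lesssim\sqrt n\,N^{-s}+N^{-1/2}.\tag{8}$$

We also need the known bound

$$\delta(E_{0,n},E_{2,n})\gtrsim r_n.\tag{9}$$

It follows from Theorems 1 and 3 of Ray and Schmidt-Hieber (2018, arXiv numbering), which hold for every $s>0$. Take the densities $1/2\le f\le2$ in their Hölder ball $\mathcal H^s(R)$, with $R$ slightly larger than the norm of the uniform density, so that this set is contained in $\Sigma$. On this set, the deficiency of the Poisson process with intensity $nf$ with respect to (2) is at least $cr_n$. The $\Delta$-distance of that process from the density experiment is $O(k^{-s}\log n)=o(r_n)$. The triangle inequality gives (9).

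*Theorem 2(i).* If $\alpha>n^{-\gamma}$, use the kernel for the level $n^{-\gamma}$. If $\pi_n(\alpha)>1$, use a constant kernel. Section 2 covers the remaining case.

*Theorem 2(ii).* Let $\eta$ be the error of $K$. By (9), $\eta\gtrsim r_n$, which suffices for $\alpha>n^{-\gamma}$. Otherwise apply (7) to the $\alpha$-stable kernel $R_nK$. By (6) we get $1\wedge\pi_n(\alpha)\lesssim\eta+r_n\lesssim\eta$.

*Theorem 1.* By (5) with $\alpha=1$ and (6), $\Delta(E_{0,n},E_{2,n})\lesssim r_n\to0$. The assertions for $E_{2,n}$ therefore follow from Theorem 2. By (8) they carry over to $E_{1,n}$ when $nN^{-2s}\to0$.

To see that this last condition is necessary, take the densities $1$ and $1+cN^{-s}\sin(2\pi Nt)$. For small $c$ they belong to $\Sigma$, and they give the same law in (1). Hence $\Delta(E_{0,n},E_{1,n})\to0$ forces the total variation distance between their $n$-fold products to vanish. Their squared Hellinger distance has the order $N^{-2s}$, so $nN^{-2s}\to0$. □

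By (7), the condition $\pi_n(\alpha_n)\to0$ is necessary for any $\alpha_n$-stable output, Gaussian or not, to be asymptotically equivalent to the sample.

### 1.2 Inequalities for the Hellinger Distance

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We have $\|P-Q\|\le H(P,Q)$ and $H^2\le\chi^2$. Markov kernels do not increase $H$, and $H^2$ is subadditive over products. Also $H(N(\theta,1),N(\theta',1))\le|\theta-\theta'|/2$.

Let $B_m$ and $\Phi$ be the distribution functions of $\mathrm{Bin}(m,1/2)$ and $N(0,1)$. For integers $a,b\ge0$ and $0<U<1$, put

$$Z(a,b,U)=\Phi^{-1}\big((1-U)B_{a+b}(a-1)+UB_{a+b}(a)\big).$$

The number $a$ can be recovered from $a+b$ and $Z(a,b,U)$. Let $V\sim\mathrm{Bin}(m,(1+t)/2)$, and let $U$ be uniform and independent of $V$. By Brown et al. (2004, Theorem 5 and (3.7)), for every real $\theta$,

$$H^2\big(\mathcal L(Z(V,m-V,U)),N(\theta,1)\big)\lesssim t^2+mt^4+(\sqrt m\,t-\theta)^2.\tag{10}$$

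The following chain rule is of a standard type; compare Jacod and Shiryaev (2003, Section V.4).

**Lemma 3.** *Let $P$ have successive conditional densities $p_i$, and let $Q$ be a finite product with densities $q_i$. Let $H_i$ be the Hellinger distance between $p_i$ and $q_i$, and let $B=E_P\sum_iH_i^2$. Then $\|P-Q\|\le11\sqrt B$.*

*Proof.* Under $P$, the variable $\eta_i=\sqrt{q_i/p_i}-1$ has conditional mean $-H_i^2/2$ and conditional second moment at most $H_i^2$. We have

$$1-\prod(1+\eta_i)\le\Big|\sum\eta_i\Big|+4\sum\eta_i^2.$$

This is trivial if some $\eta_i<-1/2$, and otherwise it follows from $\log(1+\eta)\ge\eta-\eta^2$. By orthogonality of martingale differences, $E_P|\sum\eta_i|\le\sqrt B+B/2$. Thus

$$\|P-Q\|=E_P\Big(1-\prod(1+\eta_i)^2\Big)_+\le2\sqrt B+9B.$$

We may assume $B\le1$, so the claim follows. □

Let $\xi\sim N(0,1)$, and let $L$ be an independent Laplace variable with scale $b$, that is, with density $e^{-|x|/b}/(2b)$. Let $S_b(y,\cdot)$ be the law of $\xi$ given $\xi+L=y$. Its density is proportional to $\exp(-z^2/2-|y-z|/b)$.

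**Lemma 4.** *For all $b>0$ and all real $\theta$,*

$$H^2\big(S_b\mathcal L(\theta+\xi+L),\,N(\theta,1)\big)\lesssim b^4(\theta^2+\theta^4).$$

*Proof.* The two laws agree at $\theta=0$, so their distance is at most $|\theta|$. This settles the case $b>1$. The case $b|\theta|>1/8$ follows from $H^2\le2$. Assume $b\le1$ and $b|\theta|\le1/8$.

Tilt the joint law of $(\xi,L)$ by $e^{\theta(\xi+L)}$. This does not change the conditional law of $\xi$ given the sum. The variables remain independent, the first becomes $N(\theta,1)$, and the second becomes a tilted variable $L_\theta$. Hence $S_b\mathcal L(\theta+\xi+L_\theta)=N(\theta,1)$. The squared distance in the lemma is therefore at most

$$H^2\big(\mathcal L(\xi+L_\theta),\mathcal L(\xi+L)\big)\le\operatorname{Var}\rho(\xi+L),\qquad\rho(y)=\frac{E(e^{\theta L}\mid\xi+L=y)}{Ee^{\theta L}}.$$

Differentiation gives $\rho'(y)=\operatorname{Cov}(e^{\theta L},L\mid\xi+L=y)/Ee^{\theta L}$, and $Ee^{\theta L}\ge1$. The laws of $\xi$ and $L$ satisfy the Poincaré inequality with constants $1$ and $4b^2$ (for the latter see Bobkov and Ledoux, 1997), so their convolution satisfies it with constant $5$. By the Cauchy–Schwarz and Jensen inequalities,

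$$\operatorname{Var}\rho(\xi+L)\le5\big(E(e^{\theta L}-1)^4\,EL^4\big)^{1/2}\lesssim\theta^2b^4.\qquad\square$$

## 2 The Private Kernel

In this section we prove (5) and (6). In Sections 2.1 and 2.2 we construct a kernel which depends on a reference density $f_0\in\Sigma$. In Section 2.3 we replace $f_0$ by an estimator.

We use two standard facts about privacy (Dwork and Roth, 2014, Chapter 3). If a vector changes by at most $D$ in $\ell^1$ between neighbours, then adding independent Laplace variables of scale $b$ to its coordinates is $D/b$-private. Also, privacy levels add when kernels are applied successively to the same data, each possibly depending on the earlier outputs.

Assume that

$$k\le n\alpha^2,\qquad\alpha\le n^{-\gamma}.\tag{11}$$

Put $j_0=\lfloor\log_2k\rfloor$, $J=\lfloor\log_2(n\alpha^2)\rfloor$, $x_j=2^j/k$ and $\pi_n=\pi_n(\alpha)$. Then

$$nk^{-2s}=k,\qquad k^{1-2s}=nk^{-4s}=r_n^2,\qquad\pi_n\asymp\sqrt k\,x_J^{-(s\wedge1)}.$$

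Let $F_0$ be the distribution function of $f_0$. The variables $F_0(X_i)$ have the density $g=(f/f_0)\circ F_0^{-1}$. Put

$$u=g-1,\qquad v=\sqrt g-1,\qquad\omega=1+k^s\|f-f_0\|_4.$$

The derivatives up to order $d$ are uniformly bounded on $\Sigma$, and $f,f_0\ge\epsilon$. Hence $g\asymp1$, the functions $u,v$ have uniformly bounded Hölder norms of order $s$, and $\|u\|_4+\|v\|_4\lesssim\omega k^{-s}$.

Let $\Pi_{j,p}$ be the orthogonal projection on the functions which are polynomials of degree less than $p$ on each dyadic interval of length $2^{-j}$. For $\phi\in\{u,v\}$ and $p\in\{1,2\}$,

$$\|\phi-\Pi_{j,p}\phi\|_4\lesssim\omega k^{-s}\min\{1,x_j^{-(s\wedge p)}\}.\tag{12}$$

Indeed, the projections are uniformly bounded in $L^4$, which gives the first bound. For $s\le p$ the second follows from Taylor's formula. For $s>p$, let $\tilde\phi$ be the piecewise Taylor polynomial of degree $d$ on the intervals of length $2^{-j_0}$. Then $\|\phi-\tilde\phi\|_\infty\lesssim k^{-s}$ and, piecewise, $\|\phi^{(p)}-\tilde\phi^{(p)}\|_\infty\lesssim k^{p-s}$. Equivalence of norms for polynomials gives $\|\tilde\phi^{(p)}\|_4\lesssim k^p\|\tilde\phi\|_4$. Thus $\|\phi^{(p)}\|_4\lesssim\omega k^{p-s}$, and the left side of (12) is at most $C2^{-jp}\|\phi^{(p)}\|_4$.

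### 2.1 Quantile Transform

Let $I$ run over the dyadic intervals of levels $0\le j<J$. Write $I',I''$ for the halves of $I$, and let $h_I=|I|^{-1/2}(1_{I'}-1_{I''})$. Let $N_I$ be the number of points $F_0(X_i)$ in $I$, and let $\lambda_I=n|I|\ge n^{2\gamma}$.

Let $a_I,b_I$ be the integers in $[\lambda_I/4,\lambda_I]$ nearest to $N_{I'},N_{I''}$. With independent uniform variables $U_I$, put

$$Z_I=Z(a_I,b_I,U_I),\qquad Z_I^\circ=Z(N_{I'},N_{I''},U_I).$$

Let $\mathcal V_j$ be the range of $\Pi_{j,2}$. Let $\zeta$ be an independent standard Gaussian vector in the orthogonal complement of the $h_I$ in $\mathcal V_J$. The first step of the kernel is to compute

$$T=\sum_IZ_Ih_I+\zeta\in\mathcal V_J.$$

**Lemma 5.** *With $\theta_I=2\sqrt n\langle v,h_I\rangle$,*

$$\Big\|\mathcal L\big((Z_I^\circ)_I\big)-\bigotimes_IN(\theta_I,1)\Big\|\lesssim\omega^2r_n,\tag{13}$$

$$\big\|\mathcal L(T)-N(2\sqrt n\,\Pi_{J,2}v,\ \mathrm{Id})\big\|\lesssim\omega^2(r_n+\pi_n).\tag{14}$$

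*Proof.* Order the intervals level by level. The variables preceding $Z_I^\circ$ determine $N_I$. Given them, $N_{I'}\sim\mathrm{Bin}(N_I,(1+t_I)/2)$, where

$$t_I=\frac{\langle u,h_I\rangle}{|I|^{1/2}g_I}$$

and $g_I$ is the average of $g$ over $I$. Put $\beta_I=t_I\sqrt{EN_I}=\sqrt{n/g_I}\,\langle u,h_I\rangle$. We have $E(\sqrt{N_I}-\sqrt{EN_I})^2\le1$. By (10) and Lemma 3, the square of the left side of (13) is at most a constant times

$$\sum_It_I^2+n\sum_I|I|t_I^4+\sum_I(\beta_I-\theta_I)^2.$$

Let $u_j=\Pi_{j,1}u$ and $D_j=u_{j+1}-u_j$. On an interval $I$ of level $j$ we have $|t_I|\asymp|D_j|$. By (12) and $s>1/2$,

$$\sum_It_I^2\lesssim\sum_j2^j\|u-u_j\|_2^2\lesssim\omega^2k^{1-2s}=\omega^2r_n^2.$$

By Burkholder's square function inequality,

$$n\sum_I|I|t_I^4\lesssim n\int\Big(\sum_jD_j^2\Big)^2\lesssim n\|u\|_4^4\lesssim\omega^4r_n^2.$$

Since $u=2v+v^2$,

$$\beta_I-\theta_I=\sqrt n\big\{\langle v^2,h_I\rangle+(g_I^{-1/2}-1)\langle u,h_I\rangle\big\}.$$

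The inequalities of Bessel, Cauchy–Schwarz, Doob and Burkholder now give

$$\sum_I(\beta_I-\theta_I)^2\lesssim n\|v\|_4^4+n\int\sup_ju_j^2\,\sum_jD_j^2\lesssim\omega^4r_n^2.$$

This proves (13).

For (14) we may assume $\omega^2r_n\le1$. Then $\|u\|_4\lesssim n^{-1/4}$, and equicontinuity gives $\|u\|_\infty\le1/4$ for large $n$. Thus $N_{I'}$ and $N_{I''}$ have means in $[3\lambda_I/8,5\lambda_I/8]$. By Chernoff's bound, $Z_I=Z_I^\circ$ for all $I$ outside an event of probability at most $Cn\exp(-cn^{2\gamma})\lesssim r_n$.

If the $Z_I$ are replaced by independent $N(\theta_I,1)$ variables, $T$ becomes Gaussian with identity covariance and mean $2\sqrt n(\Pi_{J,1}v-\int v)$. From $\int(1+v)^2=1$ we get $2\int v=-\|v\|_2^2$. Hence the distance of this mean from the one in (14) is at most

$$2\sqrt n\|v-\Pi_{J,1}v\|_2+\sqrt n\|v\|_2^2\lesssim\omega\pi_n+\omega^2r_n.\qquad\square$$

### 2.2 Distortion and Resampling

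Let $\Psi_0$ be an orthonormal basis of the four-dimensional space $\mathcal V_1$. For $j\ge1$, let $\Psi_j$ contain two orthonormal functions for each interval of level $j$. They are supported on that interval, linear on its halves, and orthogonal to the linear functions. The union of the $\Psi_j$ with $j<J$ is an orthonormal basis of $\mathcal V_J$. The union of all $\Psi_j$ is an orthonormal basis of $L^2[0,1]$.

**Lemma 6.** *Fix $\zeta$ and the $U_I$. If $T,\tilde T$ are computed from neighbouring samples, then for $j<J$*

$$\sum_{\psi\in\Psi_j}|\langle T-\tilde T,\psi\rangle|\le1440\,(2^j/n)^{1/2}.$$

*Proof.* Put

$$\Gamma(a,b)=\operatorname{sign}(a-b)\Big(2a\log\frac{2a}{a+b}+2b\log\frac{2b}{a+b}\Big)^{1/2}.$$

Zubkov and Serov (2013), following Alfers and Dinges (1984), proved that

$$\Phi(\Gamma(a,b))\le B_{a+b}(a)\le\Phi(\Gamma(a+1,b-1))$$

for integers $a\ge1$, $b\ge2$. Hence, for $a,b\ge2$,

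$$\Gamma(a-1,b+1)\le Z(a,b,U)\le\Gamma(a+1,b-1).$$

Let $t=(a-b)/(a+b)$. Pinsker's inequality gives $|\Gamma|\ge|t|\sqrt{a+b}$. Off the diagonal, the partial derivatives of the continuous function $\Gamma$ are $\log(1\pm t)/\Gamma$. On $[\lambda_I/8,9\lambda_I/8]^2$ we have $|t|\le4/5$, so these derivatives are bounded in absolute value by $5\lambda_I^{-1/2}$. Since $\lambda_I\ge8$, it follows that $|Z_I-\Gamma(a_I,b_I)|\le10\lambda_I^{-1/2}$.

Between neighbours, $a_I$ and $b_I$ change by at most one. Thus $Z_I$ changes by at most $30\lambda_I^{-1/2}$. It changes for at most two intervals on each level.

Let $\psi\in\Psi_j$, and let $I$ have level $j+i$. Then $\langle h_I,\psi\rangle=0$ unless $I$ is contained in the interval carrying $\psi$. For a given $I$ this leaves at most four functions $\psi\in\Psi_j$. Since $\|\psi\|_2=1$, the slopes of $\psi$ are at most $\sqrt{96}\,2^{3j/2}$ in absolute value. A function which is linear on $I$ with slope $\sigma$ has an $h_I$-coefficient of size $|\sigma||I|^{3/2}/4$. Therefore $|\langle h_I,\psi\rangle|\le3\cdot2^{-3i/2}$ for $i\ge1$, and this is trivially true for $i=0$. The sum in the lemma is at most

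$$\sum_{i\ge0}2\cdot30\,(2^{j+i}/n)^{1/2}\cdot4\cdot3\cdot2^{-3i/2}=1440\,(2^j/n)^{1/2}.\qquad\square$$

We divide the privacy level among the resolution levels $j<J$ by the weights

$$\tau_j=\begin{cases}\frac13(1+J-j)^{-2},&s<1,\\[2pt] 1/J,&s=1,\\[2pt] \frac13(1+|j-j_0|)^{-2},&s>1.\end{cases}$$

Their sum is at most one. Let

$$b_j=\frac{3000\,(2^j/n)^{1/2}}{\alpha\tau_j}.$$

For $\psi\in\Psi_j$, $j<J$, take an independent Laplace variable $L_\psi$ of scale $b_j$ and draw, independently over $\psi$,

$$T_\psi^*\sim S_{b_j}\big(\langle T,\psi\rangle+L_\psi,\ \cdot\,\big).$$

For $j\ge J$, let the $T_\psi^*$ be independent $N(0,1)$ variables. The kernel $K_{f_0}$ returns the process

$$Y(t)=\int_0^t\sqrt{f_0}+\frac1{2\sqrt n}\sum_\psi T_\psi^*\int_0^t(\psi\circ F_0)\sqrt{f_0}.\tag{15}$$

The functions $(\psi\circ F_0)\sqrt{f_0}$ form an orthonormal basis, so the series converges uniformly almost surely by the Itô–Nisio theorem.

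**Lemma 7.** *Under (11), the kernel $K_{f_0}$ is $\alpha/2$-private, and for all $f\in\Sigma$*

$$\|K_{f_0}P_{f,n}-Q_{f,n}\|\lesssim\omega^2(r_n+\ell_n\pi_n).$$

*Proof.* By Lemma 6 the noisy coefficients are $\alpha/2$-private for fixed $\zeta$ and $U_I$, and hence also after averaging over these variables. The later steps do not use the sample.

Put $\theta_\psi=2\sqrt n\langle v,\psi\rangle$. Since $(v\circ F_0)\sqrt{f_0}=\sqrt f-\sqrt{f_0}$, the process (15) would have the law $Q_{f,n}$ if the $T_\psi^*$ were independent $N(\theta_\psi,1)$ variables. By (12), the levels $j\ge J$ contribute an error of at most $\sqrt n\|v-\Pi_{J,2}v\|_2\lesssim\omega\pi_n$. For the other levels we replace $T$ by its Gaussian approximation (14). By Lemma 4 it remains to show that

$$\sum_{j<J}b_j^4\sum_{\psi\in\Psi_j}(\theta_\psi^2+\theta_\psi^4)\lesssim\omega^4\ell_n^2\pi_n^2.\tag{16}$$

Let $e_0=\|v\|_4$, and let $e_j=\|v-\Pi_{j,2}v\|_4$ for $j\ge1$. Bessel's inequality, and Hölder's inequality on each dyadic interval, give

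$$\sum_{\psi\in\Psi_j}\theta_\psi^2\lesssim ne_j^2,\qquad\sum_{\psi\in\Psi_j}\theta_\psi^4\lesssim n^22^{-j}e_j^4.$$

By (12), both sums are at most $C\omega^4k\min\{x_j^{-1},x_j^{-2(s\wedge2)}\}$. Also $b_j^2\asymp x_j/(x_J\tau_j^2)$. So the left side of (16) is at most

$$C\omega^4k\,x_J^{-2}\sum_{j<J}\tau_j^{-4}\min\{x_j,\ x_j^{2-2(s\wedge2)}\}.$$

For $s>1$ the minimum decreases geometrically in $|j-j_0|$, so the last sum is $O(1)$. For $s<1$ the sum is $O(x_J^{2-2s})$. For $s=1$ it is $O(J^5)$. This proves (16) in each case. □

### 2.3 The Final Step

We need two pilot estimators with values in $\Sigma$ such that

$$\sup_{f\in\Sigma}E\|\hat f-f\|_4^4\lesssim k^{-4s}.\tag{17}$$

Let $\chi$ run over the orthonormal Legendre polynomials of degree at most $d$ on the intervals of level $j_0$. There are $O(k)$ of them, and $\|\chi\|_\infty^2\le(2d+1)k$.

Given a sample, add independent Laplace variables of scale $4(d+1)\sqrt{(2d+1)k}/(n\alpha)$ to the coefficients $n^{-1}\sum_i\chi(X_i)$. This is $\alpha/2$-private. Let $\tilde f$ be the function with these noisy coefficients. By (11) the scale is $O(n^{-1/2})$, so the error of each coefficient has fourth moment $O(n^{-2}+kn^{-3})=O(n^{-2})$. The bias of $\tilde f$ is uniformly $O(k^{-s})$. Hence

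$$E\|\tilde f-f\|_4^4\lesssim k^2n^{-2}+k^{-4s}\lesssim k^{-4s}.$$

Let $\hat f$ be the unique point of the compact convex set $\Sigma$ nearest to $\tilde f$ in $L^4$. This at most doubles the error, so (17) holds.

Given white noise, $\sum_\chi\chi\int\chi\,dY$ estimates $\sqrt f$ with the same bound. Truncate it to $[0,\sup_{f\in\Sigma}\|\sqrt f\|_\infty]$, square it, and project on $\Sigma$. Again (17) holds.

*Proof of (5).* Let $\alpha\le n^{-\gamma}$ and $\pi_n(\alpha)\le1$. Split the sample into parts $X^{(1)},X^{(2)}$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Since $n\alpha^2\ge k^{3/2}$, condition (11) holds for both sizes. The rates (4) change only by bounded factors. The kernel is as follows.

1. Compute the private pilot $\hat f_1$ from $X^{(1)}$.
2. Draw $Y^{(2)}$ from $K_{\hat f_1}(X^{(2)},\cdot)$.
3. Compute the pilot $\hat f_2$ from $Y^{(2)}$.
4. Draw $Y^{(1)}$ from $K_{\hat f_2}(X^{(1)},\cdot)$.
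5. Return $(n_1Y^{(1)}+n_2Y^{(2)})/n$.

Each observation is used in at most two steps, each of which is $\alpha/2$-private. So the kernel is $\alpha$-private.

Condition on $(X^{(1)},\hat f_1)$ and use Lemma 7 and (17). This shows that the law of $(X^{(1)},Y^{(2)})$ is within $C(r_n+\ell_n\pi_n)$ of $P_{f,n_1}\otimes Q_{f,n_2}$. Under this product law, the same argument shows that the law of $(Y^{(1)},Y^{(2)})$ is within $C(r_n+\ell_n\pi_n)$ of $Q_{f,n_1}\otimes Q_{f,n_2}$. Step 5 maps the latter law to $Q_{f,n}$. □

*Proof of (6).* Take $\alpha=n^{-\gamma}$, and first fix $f_0$. From $Y$ compute the variables

$$2\sqrt n\int(h_I\circ F_0)\sqrt{f_0}\,dY,$$

which are independent and $N(\theta_I,1)$. Treat them as the $Z_I^\circ$ and recover the counts down to level $J$, starting with the total $n$. Place the corresponding numbers of uniform points in the intervals of level $J$, order the points at random, and apply $F_0^{-1}$.

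If the input had the law of $(Z_I^\circ)$, the points before the last operation would be i.i.d. with density $\Pi_{J,1}g$. By (12) and (13), the error is therefore at most

$$C\omega^2r_n+C\sqrt n\|u-\Pi_{J,1}u\|_2\lesssim\omega^2r_n.$$

By sufficiency, an observation from $Q_{f,n}$ can be split exactly into independent observations from $Q_{f,n_1}$ and $Q_{f,n_2}$. Compute a pilot from the first and use it to convert the second into a sample. Compute a pilot from that sample and use it to convert the first. Join the two samples. The conditioning argument above, with (17), gives (6). □

## 3 The Cost of Stability

In this section we prove (7). Like Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018), we compare Bayes risks for guessing the signs of many bumps. A stable kernel must sometimes reverse the best guess when the evidence is weak, and we add up the resulting losses.

Increasing $\alpha$ enlarges the class of stable kernels, and $\pi_n(n^{-\gamma})\to0$. We may therefore assume that $\pi_n=\pi_n(\alpha)\le1$ and $\alpha\le n^{-\gamma}$.

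### 3.1 A Decision Problem

Let $m=\lceil k\rceil$ if $s\ge1$, and let $m=\lceil n\alpha^2\rceil$ if $s<1$. With a small constant $0<c_0\le1/2$, put

$$\lambda=n/m,\qquad a=c_0m^{-s},\qquad p=\lfloor1/(8\alpha)\rfloor,\qquad q=p/\sqrt\lambda.$$

Since $k\le m\le2n\alpha^2$, we have

$$\lambda\ge n^{2\gamma}/2,\qquad a^2\lambda\le1,\qquad1\le p\le\sqrt\lambda,\qquad paq\sqrt m\asymp\frac{m^{1-s}}{\alpha^2\sqrt n}\asymp\pi_n.\tag{18}$$

Fix a smooth function $\phi$ supported in $(0,1)$ with $|\phi|\le1$, $\phi(1-t)=-\phi(t)$, and $\phi=1$ on $[1/8,3/8]$. Let $\phi_l(t)=\phi(mt-l+1)$, which is supported in the cell $[(l-1)/m,l/m]$. For small $c_0$, the densities

$$f_\vartheta=1+a\sum_{l=1}^m\vartheta_l\phi_l,\qquad\vartheta\in\{-1,1\}^m,$$

belong to $\Sigma$. Let $\vartheta$ be uniform, let $X$ be a sample from $f_\vartheta$, and draw $X^*$ from $K(X,\cdot)$.

Given $(X,X^*)$, the signs $\vartheta_l$ are independent with means

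$$\mu_l=\tanh\Lambda_l,\qquad\Lambda_l=\Lambda_l(X)=\sum_{i=1}^n\operatorname{artanh}(a\phi_l(X_i)).$$

Let $\hat\vartheta_l(x)=\operatorname{sign}\Lambda_l(x)$, with $\operatorname{sign}0=1$. Put $w=\operatorname{artanh}a\in[a,2a]$ and

$$S=\sum_l|\mu_l|,\qquad R=\sum_l|\mu_l|\,1\{\hat\vartheta_l(X^*)\ne\hat\vartheta_l(X)\}.$$

Reflection of a cell about its midpoint shows that the law of $S$ given $\vartheta$ does not depend on $\vartheta$. Changing one observation changes $S$ by at most $2w$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}S\le8na^2\le8m.\tag{19}$$

A guess $\hat\vartheta$ receives the gain $\Phi\big((\sum_l\vartheta_l\hat\vartheta_l-ES)/\sqrt m\big)$, which lies in $[0,1]$. For $y\in[-1,1]^m$ let

$$G(y)=E\,\Phi\Big(\frac{\sum_l\varepsilon_l-ES}{\sqrt m}\Big),$$

where the $\varepsilon_l$ are independent signs with means $y_l$. Given $(X,X^*)$, the expected gains of $\hat\vartheta(X)$ and $\hat\vartheta(X^*)$ are the values of $G$ at $(|\mu_l|)_l$ and at $(\mu_l\hat\vartheta_l(X^*))_l$.

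With $D=\sum_{l'\ne l}\varepsilon_{l'}-ES$,

$$\partial_lG(y)=\tfrac12E\big[\Phi((D+1)/\sqrt m)-\Phi((D-1)/\sqrt m)\big]\ge0.$$

Let $A\ge6$ be a constant to be chosen. Since $\operatorname{Var}D\le m$, Chebyshev's inequality gives $\partial_lG(y)\ge c_A/\sqrt m$ whenever $|\sum_l y_l-ES|\le3A\sqrt m$, where $c_A>0$ depends only on $A$.

On the segment between the two arguments of $G$ no coordinate increases, and the sum of the coordinates falls from $S$ to $S-2R$. The difference of the expected gains is at most the error of $K$. Hence

$$\sup_{f\in\Sigma}\|KP_{f,n}-P_{f,n}\|\ge\frac{c_A}{\sqrt m}\,E\Big[\min\{2R,A\sqrt m\}\,1\{|S-ES|\le2A\sqrt m\}\Big].\tag{20}$$

### 3.2 Errors in a Single Cell

Define the events

$$\mathcal A_l=\{|\Lambda_l|\le6pw\},\qquad\mathcal B_l=\{pw\le|\Lambda_l|\le6pw,\ \hat\vartheta_l(X^*)\ne\hat\vartheta_l(X)\}\subset\mathcal A_l.$$

Let $\mathcal C$ be the $\sigma$-field generated by $\vartheta$ and the cell labels of all observations. Given $\mathcal C$, the observations are independent. Let $\mathcal G\in\mathcal C$ be the event that all cell counts lie in $[\lambda/2,2\lambda]$ and that $|E(S\mid\mathcal C)-ES|\le A\sqrt m$. By (18), (19) and Chernoff's bound, $P(\mathcal G)\ge1/2$.

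**Lemma 8.** *On $\mathcal G$ we have $P(\mathcal A_l\mid\mathcal C)\le Cq$ and $P(\mathcal B_l\mid\mathcal C)\ge cq$, with constants which do not depend on $A$.*

*Proof.* We work conditionally on $\mathcal C$. Call the images of $[1/8,3/8]$ and $[5/8,7/8]$ in cell $l$ the positive and the negative plateau. The number $\nu$ of observations on the two plateaus is binomial, with the cell count as size and success probability $1/2$.

Condition further on all observations outside these plateaus, and on the positions of the remaining ones up to reflection. What is left random is a set of $\nu$ independent signs. The number $V$ of positive signs is $\mathrm{Bin}(\nu,(1+a\vartheta_l)/2)$, and

$$\Lambda_l=w(2V-\nu)+\Lambda',$$

where $\Lambda'$ is now fixed. The event $\mathcal A_l$ allows $O(p)$ values of $V$, each of probability $O((1+\nu)^{-1/2})$. Averaging over $\nu$ gives the first bound.

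Given $\mathcal C$, the variable $\Lambda'$ is a sum of at most $2\lambda$ independent terms. They are bounded by $w$ and, by the antisymmetry of $\phi$, have means $O(aw)$. Thus its second moment is $O(\lambda w^2+\lambda^2a^2w^2)=O(\lambda w^2)$. With conditional probability at least $1/2$ we therefore have

$$\lambda/8\le\nu\le2\lambda,\qquad|\Lambda'|\le Cw\sqrt\lambda.$$

Assume this, and let $j_*$ be the smallest integer with $w(2j_*-\nu)+\Lambda'\ge0$. For an integer $i$ with $p<i\le2p$, the values $V=j_*\pm i$ give opposite signs to $\Lambda_l$, and both give $pw\le|\Lambda_l|\le6pw$. By (18) they lie within $O(\sqrt\lambda)$ of the mean of $V$. By Stirling's formula each has probability at least $c/\sqrt\lambda$.

Given $V$, the indices with positive sign form a uniformly random subset of size $V$. Choosing nested subsets, we couple the samples for $V=j_*+i$ and $V=j_*-i$ so that they differ in $2i\le4p$ coordinates. By stability, the two conditional laws of $X^*$ are within $4p\alpha\le1/2$ in total variation. Since $\hat\vartheta_l(X)$ takes opposite values in the two cases, the two conditional probabilities of $\hat\vartheta_l(X^*)\neq\hat\vartheta_l(X)$ add up to at least $1/2$. Summing over the $p$ values of $i$ gives the second bound. □

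### 3.3 The Final Step

Let

$$\Omega=\Big\{|S-E(S\mid\mathcal C)|\le A\sqrt m,\quad pa\sum_l1_{\mathcal A_l}\le A\sqrt m\Big\}.$$

On $\mathcal G$, condition on $\mathcal C$ and on all observations in one cell $l$. The other cells remain independent, and $|\mu_l|\le1$. So $S-E(S\mid\mathcal C)$ has conditional second moment at most $m$. By Lemma 8 and (18), the second variable in $\Omega$ has conditional mean at most $pa(1+Cmq)\lesssim\sqrt m$. Thus $\Omega^c$ has conditional probability at most $C/A$.

The event $\mathcal A_l$ is determined by the observations in cell $l$. Hence, on $\mathcal G$,

$$P(\mathcal B_l\cap\Omega\mid\mathcal C)\ge P(\mathcal B_l\mid\mathcal C)-P(\mathcal A_l\cap\Omega^c\mid\mathcal C)\ge cq-Cq/A\ge cq/2,$$

once $A$ is fixed large enough.

Since $pa\le1$, on $\mathcal B_l$ we have $|\mu_l|\ge\tanh(pa)\ge pa/2$. Therefore, on $\mathcal G\cap\Omega$,

$$|S-ES|\le2A\sqrt m,\qquad\min\{2R,A\sqrt m\}\ge pa\sum_l1_{\mathcal B_l}.$$

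The right side of (20) is thus at least a constant times $m^{-1/2}\,pa\,mq\asymp\pi_n$. This proves (7).

## 4 Discrete Regression

In this section we prove (8), where $s\le2$. Results of this kind are due to Brown and Low (1996), Nussbaum and Klemelä (1998, Theorem 3) and Reiß (2008). We give a short proof for our nonperiodic class and arbitrary $N$. We may assume that $N$ is large. The functions $\sqrt f$, $f\in\Sigma$, have uniformly bounded Hölder norms of order $s$.

### 4.1 From Continuous to Discrete

The variables $N\{Y(i/N)-Y((i-1)/N)\}$ are independent and Gaussian, with the same variance as in (1). Their means differ from $\sqrt{f(s_i)}$ by $O(N^{-s})$, because for $s>1$ the linear Taylor term integrates to zero. The error of this kernel is therefore $O(\sqrt nN^{-s})$.

### 4.2 From Discrete to Continuous

Give $\mathbb R^N$ the norm $\|y\|^2=N^{-1}\sum y_i^2$. The noise in (1) is then a standard Gaussian vector divided by $2\sqrt n$.

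Let $Ay\in L^2[0,1]$ be the linear interpolant of the points $(s_i,y_i)$, extended by constants to $[0,s_1]$ and $[s_N,1]$. The interpolation weights are nonnegative and add up to one, and each has integral $1/N$. Jensen's inequality gives $\|A\|\le1$.

For $s\le1$ put $B=0$. For $s>1$ let $m=\lfloor\sqrt N\rfloor$ and

$$By(t)=\frac Nm\Big\{(y_{1+m}-y_1)(t-s_1)1_{[0,s_1]}(t)+(y_N-y_{N-m})(t-s_N)1_{[s_N,1]}(t)\Big\}.$$

The operator $B$ has rank at most two and norm $O(1/m)$.

Applied to the vector $(\sqrt{f(s_i)})_i$, the operator $A+B$ reproduces $\sqrt f$ with $L^2$ error $O(N^{-s})$. Indeed, the uniform error is $O(N^{-s})$ on $[s_1,s_N]$, and on all of $[0,1]$ if $s\le1$. For $s>1$ it is $O(N^{-1}(m/N)^{s-1})$ on the two end intervals, which contribute $O(N^{-s}m^{s-1}N^{-1/2})=O(N^{-s})$ to the $L^2$ norm.

Now add to $(A+B)y\,dt$ independent Gaussian noise with covariance operator $(\mathrm{Id}-AA^*)/(4n)$. The result is Gaussian with covariance operator

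$$\frac1{4n}\big(\mathrm{Id}+AB^*+BA^*+BB^*\big).$$

The perturbation of the identity has rank at most six and Hilbert–Schmidt norm $O(1/m)$. After diagonalising it, the product inequality for $H^2$ shows that it changes the law by $O(1/m)$ in total variation. The error in the mean changes the law by $O(\sqrt nN^{-s})$. This proves (8).
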